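\documentclass[twocolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\newenvironment{pf}{\par\noindent\textsc{Proof.} }{\hspace*{\fill}$\Box$\par\vspace{1ex}}
\newenvironment{example}{\begin{ex}\normalfont}{\hspace*{\fill}$\diamondsuit$\end{ex}}

\begin{document}

\title{A Simple Proof of the Exact Expression for Information Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a multiset of $n\geq 2$ strings, and let $k$ be the largest plain Kolmogorov complexity of $X$ given $n$ and one member of $X$. Vit\'anyi showed that the information distance of $X$, with $n$ given, is at most $k+\log n+O(1)$. Using finite projective planes, he showed that for infinitely many $n$ this bound is attained, up to a constant, for infinitely many $k$. We give a short, self-contained proof of his theorem. The upper bound is the known greedy argument. The lower bound uses only the rows of a symmetric table and the pigeonhole principle, and it holds for every $n\geq 2$.

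{\em Index Terms}---
Information distance, multiset, Kolmogorov complexity, intersecting family.
\end{abstract}

\section{Introduction}

Suppose that each object in a collection can be turned into the whole collection by a short program. The program may differ from one object to the next. Information distance is the length of a shortest single program that works for all of them. For two objects it underlies compression-based measures of similarity \cite{Li04}. For $n$ objects, insisting on a single program costs $\log n+O(1)$ extra bits in the worst case \cite{Vi17}. This note gives an elementary reason for that cost.

Strings are finite and binary, $|x|$ is the length of the string $x$, and logarithms have base two. The cardinality of a multiset counts repetitions. Two multisets {\em meet} if some string occurs in both. A finite multiset of strings is identified with a fixed effective encoding of its sorted list of members, and $\langle\cdot,\cdot\rangle$ is a fixed computable pairing function.

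We write $T(p,y)$ for the output of a Turing machine $T$ with program $p$ and auxiliary input $y$. Machines are plain, that is, they can see where the program ends. The reference machine $U$ is universal in the standard sense, which is also the one used in \cite{Vi17}: for every machine $T$ there is a string $r$ with
\begin{equation}\label{eq.univ}
U(rp,y)=T(p,y)\quad\text{for all } p,y.
\end{equation}
The {\em conditional Kolmogorov complexity} \cite{Ko65,LV08} is $C(x|y)=\min\{|p|:U(p,y)=x\}$. Every $O(1)$ term below is bounded in absolute value by a constant that depends only on $U$ and the fixed encodings. In particular, the constant does not depend on $n$.

\subsection{Related Work}

Information distance was introduced for pairs of strings in \cite{BGLVZ98}, where a greedy coloring identifies it with the larger of the two conditional complexities, up to a logarithmic term. It was extended to more than two strings in \cite{Li08,Vi11}. The theorem proved here is due to Vit\'anyi \cite[Theorem 2.1]{Vi17}. His lower bound, whose geometric details he credits to Schrijver, takes many copies of each line of the projective plane over $GF(q)$ and gives each copy a private point. It applies when $n=q+2$ for a prime power $q$ and $k$ exceeds $2\log n$ by a suitable constant.

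Bauwens \cite[Section 7.1]{Ba20} gives short proofs of versions of both bounds with slightly weaker precision. His lower bound also uses a projective plane. It is stated for all $n$, but for strings of length $\lceil 2\log n\rceil$, so for a given $n$ it does not provide infinitely many $k$.

From \cite{Vi17} we keep two ideas: sets that meet pairwise need different programs, and private members turn one set into many. We replace the lines of the plane by the stars of a complete graph, a folklore example of an intersecting family. Giving up a constant factor to replace a projective plane by an array is familiar from quorum systems in distributed computing \cite{Ma85,AEE97}.

\subsection{Results}

For a multiset $X$ of $n$ strings, say that a program $p$ {\em serves} $X$ if $U(p,\langle x,n\rangle)=X$ for all $x\in X$. The two quantities compared in \cite{Vi17} are
\begin{align*}
ID(X)&=\min\{|p|: p \text{ serves } X\},\\
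E(X)&=\max_{x\in X}C(X|\langle x,n\rangle).
\end{align*}
We prove that $ID(X)\leq E(X)+\log n+O(1)$. We also prove that for every $n\geq2$ the bound is attained up to a constant, with $E(X)$ within a constant of any prescribed nonnegative integer.

The proof of the upper bound is not new. It is the greedy argument of \cite{BGLVZ98,Vi17,Ba20}, included in full. The simplification is in the lower bound, and it comes from the following observation. Consider the edges at a vertex of the complete graph on $n$ vertices. Given any one of these edges, one bit identifies the vertex, and hence its whole star. Yet any two stars share an edge, so the $n$ stars need $n$ different programs. This removes the finite fields, the projective planes, and the conditions on $n$ and $k$ that came with them.

\section{The Exact Expression}

\begin{theorem}\label{theo.main}
Let $n\geq2$ be an integer. Every multiset $X$ of $n$ strings satisfies
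\[
ID(X)\leq E(X)+\log n+O(1).
\]
For every integer $m\geq0$ there is a set $X$ of $n$ distinct strings with $E(X)=m+O(1)$ and
\[
ID(X)\geq E(X)+\log n-O(1).
\]
In particular, for each $n\geq 2$ the upper bound is attained, up to a constant, for infinitely many values $k=E(X)$.
\end{theorem}

\begin{pf}
We prove two claims and then combine them.

\begin{claim}\label{claim.upper}
If $X$ is a multiset of $n$ strings and $E(X)=k$, then $ID(X)\leq k+\log n+O(1)$.
\end{claim}

\begin{pf}
Given $n$ and $k$, run all programs of length at most $k$ on all inputs $\langle y,n\rangle$ in parallel. List a multiset $Y$ of cardinality $n$, once, as soon as it has been output from each of its members. This lists exactly the $Y$ of cardinality $n$ with $E(Y)\leq k$. A string $y$ occurs in fewer than $2^{k+1}$ of them, since there are fewer than $2^{k+1}$ programs to run on $\langle y,n\rangle$. Hence each listed $Y$ meets fewer than $n2^{k+1}$ others. We can therefore label each $Y$, when it appears, with the first string of length $k+1+\lceil\log n\rceil$ that is not the label of an earlier multiset meeting $Y$.

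Let $T$ be the machine that, on $(p,\langle x,n\rangle)$, computes $k$ from $|p|$ and $n$, runs this labeling, and outputs the first multiset that contains $x$ and has label $p$. Different multisets containing $x$ have different labels. So if $p$ is the label of $X$, then $T(p,\langle x,n\rangle)=X$ for all $x\in X$. By \eqref{eq.univ}, $ID(X)\leq|p|+O(1)$.
\end{pf}

\begin{claim}\label{claim.lower}
For every $m\geq0$ there is a set $X$ of $n$ distinct strings with $E(X)\leq m+O(1)$ and $ID(X)\geq m+\lfloor\log n\rfloor$.
\end{claim}

\begin{example}
For $n=4$ the set $X$ will be a row of the following symmetric table, for a suitable $m$-bit suffix $w$:
\[
\begin{array}{llll}
1000w & 1100  & 1010  & 1001\\
1100  & 0100w & 0110  & 0101\\
1010  & 0110  & 0010w & 0011\\
1001  & 0101  & 0011  & 0001w
\end{array}
\]
For $n=3$ the construction is, up to renaming, the triangle of \cite[Example 2.4]{Vi17}.
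\end{example}

\begin{pf}
For $1\leq i,j\leq n$, let $e_{ij}=e_{ji}$ be the $n$-bit string with 1's in positions $i$ and $j$ and 0's elsewhere. Thus $e_{ii}$ has a single 1. For $1\leq i\leq n$ and $w\in\{0,1\}^m$ put
\[
X_{i,w}=\{e_{ij}: j\neq i\}\cup\{e_{ii}w\}.
\]
Each of these sets has $n$ members. There are $n2^m$ different sets, since $e_{ii}w$ belongs to $X_{i,w}$ only.

If $x\in X_{i,w}$, then $i$ is the position of either the first or the last 1 among the first $n$ bits of $x$. Let the bit $b$ say which. From the program $bw$ and the input $\langle x,n\rangle$, one fixed machine finds $i$ and $w$ and prints $X_{i,w}$. By \eqref{eq.univ}, $E(X_{i,w})\leq m+O(1)$.

Any two of the sets meet: $X_{i,w}$ and $X_{j,v}$ share $e_{ij}$ if $i\neq j$, and they share at least $n-1\geq1$ strings if $i=j$. A program has at most one output on a shared member, so no program serves two of the sets. There are fewer than $n2^m$ programs shorter than $m+\lfloor\log n\rfloor$. Hence one of the sets is served by none of them.
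\end{pf}

Claim~\ref{claim.upper} is the first assertion of the theorem. Applied to the set $X$ of Claim~\ref{claim.lower}, it gives
\begin{align*}
m+\lfloor\log n\rfloor\leq ID(X)&\leq E(X)+\log n+O(1)\\
&\leq m+\log n+O(1).
\end{align*}
The two ends differ by $O(1)$. Therefore $E(X)=m+O(1)$ and $ID(X)=E(X)+\log n+O(1)$. As $m$ grows with $n$ fixed, $E(X)$ takes infinitely many values.
\end{pf}

The count also shows why the geometry can be dropped. What matters is the number of sets divided by the largest number of sets containing one string. This ratio is $n/2$ here, and $(q^2+q+1)/(q+1)<n$ in \cite{Vi17}. The plane thus gains less than one bit, which the $O(1)$ term absorbs.

\begin{corollary}
For every $n\geq2$ there is a set $X$ of $n$ strings with $E(X)=O(1)$ and $ID(X)=\log n+O(1)$. Hence no function of $E(X)$ alone bounds $ID(X)$ for all cardinalities.
\end{corollary}

\begin{pf}
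Take $m=0$ in Theorem~\ref{theo.main}.
\end{pf}

\begin{corollary}
Let $ID'(X)$ be the length of a shortest $p$ with $U(p,x)=X$ for all $x\in X$, so that the cardinality is not supplied. For every $n\geq2$ there are infinitely many sets $X$ of $n$ strings with
\[
ID'(X)\geq\max_{x\in X}C(X|x)+\log n-O(1).
\]
\end{corollary}

\begin{pf}
If $x\in X_{i,w}$, then $n$ equals $|x|$ or $|x|-|w|$. One more program bit says which, so $C(X_{i,w}|x)\leq m+O(1)$. The count in Claim~\ref{claim.lower} applies unchanged to $ID'$ and gives a set with $ID'(X_{i,w})\geq m+\lfloor\log n\rfloor$. Different $m$ give different sets.
\end{pf}

\end{document}
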